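# Breaking the harmonic barrier for polymatroid congestion games and submodular cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the computation of a social optimum in congestion games whose strategy spaces are integral polymatroid base polyhedra, given by value oracles, and whose cost functions are arbitrary and non-decreasing. Let $d\ge 2$ bound the load that a single resource can receive. We give a deterministic polynomial time $(H_d-10^{-3})$-approximation algorithm, where $H_d$ is the $d$-th harmonic number. The same guarantee holds for weighted submodular cover with an integer-valued function whose singleton values are at most $d$. This improves Wolsey's bound $H_d$ from 1982 for every $d\ge2$, by an amount independent of $d$. Even for weighted set cover with sets of size at most $d$, the earlier improvements over $H_d$ that we know of vanish as $d$ grows. The algorithm is a greedy procedure that offers loads one and two at a discount and may return them later. It finishes with a recent approximation scheme for weighted matroid parity. For matroid congestion games with $n\ge2$ players the guarantee is $H_n-10^{-3}$, regardless of the ranks and the number of resources.

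Keywords: Congestion game, Approximation algorithm, Polymatroid, Submodular cover, Set cover

## 1. Introduction

In a congestion game [18], players select resources, and the cost of a resource depends on the load it receives. A central planner wants a strategy profile of minimum total cost. Ackermann et al. [1, Section 2.2] asked how hard this is when the strategies are the bases of matroids and the cost functions are only required to be non-decreasing.

Harks, Oosterwijk and Vredeveld [10] studied the question for the larger class of *polymatroid congestion games*. They gave a greedy algorithm with pseudopolynomial running time and guarantee $H_{\mathrm{rk}}$, where rk is the sum of the players' ranks. For matroid games they left a gap between this guarantee and a lower bound that is logarithmic in the number of players.

Harmonic guarantees are typical of this area. Suppose that each resource has a fixed price for being used. The problem is then *submodular cover*, for which Wolsey [21] showed that the greedy algorithm has ratio $H_d$, where $d$ is the largest rank of a single element. For coverage functions this is Chvátal's bound for weighted set cover [2]. The leading term $\ln d$ is optimal unless P = NP [20]. In this paper we ask whether the harmonic number itself is optimal, at least up to a term that vanishes for large $d$. We show that it is not.

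### 1.1. Our Results

Let $d\ge2$ be an upper bound on the load of any single resource. We give a deterministic $(H_d-10^{-3})$-approximation algorithm for integral polymatroid congestion games with non-decreasing costs, and for weighted integer-valued submodular cover (Theorem 1). It needs only value oracles. Its running time is polynomial even when $d$ is encoded in binary.

For weighted set cover with sets of size at most $d$, the best earlier ratio we know is $H_d-\Omega(\log^2 d/d)$, due to Gupta, Lee and Li [9]. We replace the vanishing term by a constant. For general submodular functions and weights, we know of no published algorithm that beats $H_d$ for all $d$. The improvement carries over to problems that are solved by applying Wolsey's theorem, such as covering with hard capacities [3].

In a matroid congestion game with $n\ge 2$ players we may take $d=n$. The resulting ratio $H_n-10^{-3}$ is optimal up to a factor $1+o(1)$ unless P = NP, which closes the gap left in [10]. Reaching $H_n$ takes only a short reduction to Wolsey's theorem (Lemma 1). The work lies in getting below it.

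Our algorithm gradually raises a penalty on unassigned load. It can buy a resource outright, and such a purchase is final. It can also buy one or two units of load at a small discount, and these units may be returned later for a refund. If few discounted units survive, the discount has lowered the price of the last, most expensive greedy steps. If many survive, we replace all of them by solving a matroid parity problem. The refunds ensure that this parity problem has a cheap solution.

The constant $10^{-3}$ is not optimized. The degree of the running time is a large absolute constant.

### 1.2. Literature review

*Computing a social optimum.* For convex costs, a social optimum of a matroid or polymatroid congestion game can be computed exactly [1, 4, 14]. For singleton games with non-decreasing costs, Harks and von Falkenhausen [11] obtained the ratio $H_n$. The general polymatroid case was treated in [10].

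*Improving on the greedy algorithm.* For set cover with unit weights, constant improvements have long been known. Goldschmidt et al. [8] finish the greedy algorithm with a matching computation and obtain $H_d-1/6$. Duh and Fürer [6] obtain $H_d-1/2$, and further gains come from set packing, see [7].

These arguments use that, with unit weights, the last elements are covered by small sets. With weights, they may be covered by large expensive sets. For this case, Hassin and Levin [12] obtained $H_d-\Omega(d^{-8})$ by allowing the greedy algorithm to withdraw earlier choices. Gupta et al. [9] obtained their bound by local search on a load-dependent potential related to Rosenthal's.

We use three ideas from these works: withdrawals, a load-dependent potential and a final matching step. Our contribution is the discount scheme that combines them, and the inequality in Claim 1 that links the greedy prices to the cost of the final step.

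*Matroid parity.* In the oracle model, matroid parity cannot be solved exactly in polynomial time [16]. Lee et al. [17] gave an approximation scheme for unit weights, and Iwata and Kobayashi [15] solved the weighted problem for linear matroids. We use the recent approximation scheme for arbitrary weights and matroids in [22].

## 2. The Model

### 2.1. Polymatroid Congestion Models

An *integral polymatroid* $(E,f)$ consists of a finite set $E$ and a monotone submodular function $f:2^E\to\mathbb N$ with $f(\emptyset)=0$. We write $\mathrm{rk}=f(E)$ and $f(e\mid U)=f(U\cup\{e\})-f(U)$. The integral base polyhedron is

$$\mathbb B_f=\{\mathbf b\in\mathbb N^E : b(U)\le f(U)\ \ \forall U\subseteq E,\ \ b(E)=\mathrm{rk}\}.$$

A *polymatroid congestion model* has players $1,\dots,n$ and a set $R$ of resources. Player $i$ has an integral polymatroid $(R,f_i)$ and chooses $\mathbf b^i\in\mathbb B_{f_i}$. Resource $r$ has a non-decreasing cost function $c_r:\mathbb N\to\mathbb N$ with $c_r(0)=0$. The load vector $\mathbf b=\sum_i\mathbf b^i$ has social cost $C(\mathbf b)=\sum_r c_r(b_r)$.

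Let $f=\sum_i f_i$. The possible load vectors are exactly the members of $\mathbb B_f$. Any of them can be split into strategies in polynomial time by polymatroid intersection [19, Chapters 44–47].

**Problem 1.** *Social Optimum*

Input: A polymatroid congestion model and an integer $d\ge2$ with $f(\{r\})\le d$ for all $r\in R$.

Objective: Find $\mathbf b\in\mathbb B_f$ minimizing $C(\mathbf b)$.

All functions are given by value oracles. Polynomial time means polynomial in $n$, $|R|$ and the encoding lengths of $d$ and the numbers $c_r(d)$.

### 2.2. Units of Load

Let $(E,f)$ be an integral polymatroid with $f(\{e\})\le d$ for all $e$. Give every $e\in E$ a set $\hat e$ of $d+2$ *units*, and call $e$ their *owner*. For $U\subseteq E$ put $\hat U=\bigcup_{e\in U}\hat e$. The function

$$\rho(X)=\min_{U\subseteq E}\big(f(U)+|X\setminus\hat U|\big),\qquad X\subseteq\hat E,$$

is the rank function of a matroid, which we call the *unit matroid* [13]. It satisfies $\rho(\hat U)=f(U)$. A set $X$ is a base exactly when $(|X\cap\hat e|)_{e\in E}\in\mathbb B_f$.

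We represent a set of units by these counts. Then $\rho$ can be evaluated in polynomial time by submodular function minimization [19, Chap. 45]. We write

$$\rho(Z\mid X)=\rho(X\cup Z)-\rho(X),\qquad \mathrm{def}(X)=\mathrm{rk}-\rho(X).$$

Call $S\subseteq E$ *spanning* if $f(S)=\mathrm{rk}$. For every spanning $S$, submodularity gives

$$\mathrm{def}(X)\le\sum_{e\in S}\rho(\hat e\mid X).\tag{1}$$

We need two standard facts.

**Property 1.** *If $Z\subseteq\hat e\setminus X$, then $\rho(Z\mid X)=\min\{|Z|,\rho(\hat e\mid X)\}$.*

*Proof.* Let $a$ and $a'$ be the minima of $f(U)+|X\setminus\hat U|$ over the sets $U$ with $e\in U$ and with $e\notin U$, respectively. Then $\rho(X)=\min\{a,a'\}$ and $\rho(X\cup Z)=\min\{a,a'+|Z|\}$. Since $f(\{e\})\le|\hat e|$, we also have $\rho(X\cup\hat e)=a$. The formula follows. □

**Property 2.** *Let $X$ and $I$ be sets of units, let $\gamma:I\to\mathbb R_{\ge0}$ and $\lambda>0$, and put $I_\tau=\{v\in I:\gamma(v)\le\tau\}$. Then*

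$$\min_{Y\subseteq I}\big(\gamma(Y)+\lambda\,\mathrm{def}(X\cup Y)\big)=\int_0^\lambda \mathrm{def}(X\cup I_\tau)\,d\tau .$$

*A minimizer is found by scanning the units with $\gamma(v)<\lambda$ in non-decreasing order of $\gamma$ and keeping those that increase $\rho(X\cup Y)$.*

*Proof.* For all $Y$ and $\tau$ we have $\mathrm{def}(X\cup I_\tau)\le \mathrm{def}(X\cup Y)+|Y\setminus I_\tau|$. Moreover, $\int_0^\lambda|Y\setminus I_\tau|\,d\tau\le\gamma(Y)$. For the greedy set $Y$, the first inequality is tight for all $\tau<\lambda$, and so is the second. □

### 2.3. Computing Minimum Weight Spanning Sets

**Problem 2.** *Submodular Cover*

Input: An integral polymatroid $(E,f)$ with $m=|E|$, weights $w:E\to\mathbb Q_{\ge0}$, and an integer $d\ge2$ with $f(\{e\})\le d$ for all $e\in E$.

Objective: Find a spanning set $S$ minimizing $w(S)$.

This is Problem 1 with one player and fixed costs. The next lemma shows that general cost functions are no harder.

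**Lemma 1.** *For every $\varepsilon\in(0,1]$, a polynomial time $\theta$-approximation algorithm for Problem 2 yields a $(1+\varepsilon)\theta$-approximation algorithm for Problem 1 with the same $d$. Its running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Take the unit matroid of $(R,f)$ and number the units of each resource. Fix $r\in R$. For every budget $\kappa\in\{0,1,1+\varepsilon,(1+\varepsilon)^2,\dots\}$, find by binary search the largest $t\le d$ with $c_r(t)\le\kappa$. Create an element $(r,t)$ of weight $c_r(t)$, and stop once $t=d$. This gives polynomially many elements.

For a set $S$ of elements, let $X(S)$ contain the first $t$ units of $r$ for every $(r,t)\in S$. The function $S\mapsto\rho(X(S))$ is an integral polymatroid of rank $f(R)$ with singleton values at most $d$.

Let $\mathbf b^*$ be a social optimum. Every resource $r$ has an element $(r,t)$ with $t\ge b_r^*$ and $c_r(t)\le(1+\varepsilon)c_r(b_r^*)$. These elements form a spanning set of weight at most $(1+\varepsilon)C(\mathbf b^*)$.

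Conversely, let $S$ be spanning. Add the units of $X(S)$ one resource at a time, and let $b_r$ be the increase of $\rho$ at resource $r$. Then $\mathbf b\in\mathbb B_f$ and $b_r\le|X(S)\cap\hat r|$. Since the costs are non-decreasing, $C(\mathbf b)\le w(S)$. □

## 3. An approximation below the harmonic number

We first record an obstacle. The bound $H_d$ holds relative to Wolsey's relaxation [21],

$$\min\Big\{\sum_e w_ey_e:\ \sum_{e\notin U}f(e\mid U)\,y_e\ge \mathrm{rk}-f(U)\ \ \forall U\subseteq E,\ \ \mathbf y\ge\mathbf 0\Big\}.$$

No better bound can be proved relative to this relaxation.

**Lemma 2.** *For every $d$, the integrality gap of Wolsey's relaxation comes arbitrarily close to $H_d$.*

*Proof.* Let $a=d!$, take unit weights, and let $f(U)$ depend only on $|U|$. As $|U|$ grows, let the increments of $f$ equal $j$ for $a/j$ steps, for $j=d,d-1,\dots,1$ in this order, and zero afterwards. For $m>aH_d$ the optimum is $aH_d$.

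If the next increment at $U$ is $j\ge1$, then $\mathrm{rk}-f(U)\le ja$ and $|E\setminus U|\ge m-aH_d$. Hence $y_e=a/(m-aH_d)$ is feasible. Its value tends to $a$ as $m\to\infty$. □

We now describe the algorithm for Problem 2. It uses the constants

$$\alpha=0.95,\qquad \beta=0.99,\qquad \delta=\beta-\alpha=0.04,\qquad \varepsilon=\frac{10^{-6}}{1+\lceil\log_2d\rceil}.$$

Note that $\varepsilon H_d\le10^{-6}$. We write $E_{\le s}=\{e\in E:w_e\le s\}$.

*Preprocessing.* Let $\omega\ge0$ be the smallest number for which $E_{\le\omega}$ is spanning. If $\omega=0$, we return this set. Otherwise the optimum lies between $\omega$ and $m\omega$. We delete all elements heavier than $m\omega$ and raise all weights below $\varepsilon\omega/m$ to that value. The optimum grows by a factor of at most $1+\varepsilon$, and afterwards $w_{\max}/w_{\min}\le m^2/\varepsilon$. We put $\eta=\varepsilon w_{\min}$.

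*States.* A *state* is a pair $(F,I)$. The set $F\subseteq E$ contains the elements that have been bought outright. The set $I$ contains at most two units of each element outside $F$, and no unit of an element in $F$.

For $j=1,2$, let $\sigma_j$ be the total weight of the elements with exactly $j$ units in $I$. The *discounted cost* of the state and its *potential* at penalty $\lambda$ are

$$V=w(F)+\alpha\sigma_1+\beta\sigma_2,\qquad \Phi_\lambda=V+\lambda\,\mathrm{def}(\hat F\cup I).$$

Let $v\in I$ be a unit with owner $e$. Its *refund* $\gamma(v)$ is $\alpha w_e$ if $v$ is the only unit of $e$ in $I$, and $\delta w_e$ otherwise. Since $\beta\ge2\delta$, removing any set of units from $I$ lowers $V$ by at least their total refund. Moreover,

$$\gamma(I)=\alpha\sigma_1+2\delta\sigma_2.\tag{2}$$

*Moves.* For every $e\notin F$ and $j\in\{1,2,\infty\}$ there is a move $(e,j)$. It consists of the following steps.

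1. Let $Z$ consist of $j$ units of $\hat e\setminus I$. For $j=\infty$, let $Z=\hat e$.
2. Compute the greedy minimizer $Y\subseteq I$ of Property 2 for $X=\hat F\cup Z$ and the current refunds.
3. Replace $I$ by $Y\cup Z$.
4. If $I$ now contains more than two units of $e$, remove them from $I$ and add $e$ to $F$.

There is also an *empty move*, which performs steps 2 and 3 with $Z=\emptyset$. No move removes an element from $F$. A state is *stable* at $\lambda$ if no move lowers $\Phi_\lambda$ by more than $\eta$.

The algorithm raises $\lambda$ in small steps and restores stability after each step. At the end it compares two completions of $F$. The first keeps the owners of the units in $I$. The second is computed by the *completion oracle* of Lemma 3 below.

---

**Algorithm 1:** Greedy algorithm with discounts and refunds

**Input:** A preprocessed instance of Problem 2
**Output:** A spanning set

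1. $F\leftarrow\emptyset$; $I\leftarrow\emptyset$; $\lambda\leftarrow\eta/\mathrm{rk}$.
2. **While** some move lowers $\Phi_\lambda$ by more than $\eta$, perform it.
3. **If** $\lambda<w_{\max}$, set $\lambda\leftarrow(1+\varepsilon)\lambda$ and go to step 2.
4. $S_1\leftarrow F\cup\{e:I\cap\hat e\ne\emptyset\}$.
5. Apply the completion oracle to $g(U)=f(F\cup U)-f(F)$ with $\zeta=10^{-4}$. Let $T$ be its output, and set $S_2\leftarrow F\cup T$.
6. **Return** the lighter of $S_1$ and $S_2$.

---

The completion oracle rests on the following result. In *weighted matroid parity*, the ground set of a matroid is partitioned into pairs with non-negative profits. The goal is a family of pairs of maximum profit whose union is independent.

**Property 3** ([22, Section 9]). *For every fixed $\nu>0$, a deterministic polynomial time algorithm finds a solution of weighted matroid parity with at least $1-\nu$ times the maximum profit, for any matroid given by an independence oracle.*

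Write $x^+=\max\{x,0\}$. The next lemma says that two units of every element of a spanning set can be had for the price of that element. Further units are charged separately.

**Lemma 3.** *Fix $\zeta\in(0,1]$. Given an integral polymatroid $(E,g)$ with positive weights $w$, one can find a spanning set $T$ such that*

$$w(T)\le(1+\zeta)\sum_{e\in A}\Big(w_e+\int_0^\infty\big(g(e\mid E_{\le s})-2\big)^+ds\Big)$$

*for every spanning set $A$. The running time is polynomial in $|E|$, $g(E)$ and the encoding length of $w$.*

*Proof.* In this proof, $\rho$ and def refer to the unit matroid of $g$, formed with the bound $\max\{2,g(E)\}$. This matroid has polynomial size. A *packet* is a set of one or two units with the same owner $e$, and it costs $w_e$. Let $K$ be the minimum cost of a family of packets whose union has full rank. The owners of such a family form a spanning set whose weight is at most the cost of the family.

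We first bound $K$. Take a two-unit packet of every $e\in A$, and let $X$ be their union. By (1), submodularity and Property 1,

$$\mathrm{def}(X\cup\hat E_{\le s})\le\sum_{e\in A}\big(g(e\mid E_{\le s})-2\big)^+.$$

Complete $X$ greedily with one-unit packets. By Property 2 with $\lambda>w_{\max}$, this costs $\int_0^\infty\mathrm{def}(X\cup\hat E_{\le s})\,ds$. Hence $K$ is at most the sum in the statement. It remains to approximate $K$ within $1+\zeta$.

We split the weights into windows of bounded ratio by the usual shifting argument. Let $L=\lceil12/\zeta\rceil$. For a shift $a\in\{0,\dots,L-1\}$ and $i\in\mathbb Z$, put $s_i=2^{a+iL}$. Let $M_i$ be the matroid obtained by restricting the unit matroid to $\hat E_{\le s_i}$ and contracting $\hat E_{\le s_{i-1}}$. Let $k_i$ be its rank. Let $K_i$ be the minimum cost of a family of packets inside its ground set that spans it. The union of such families over all $i$ has full rank.

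Consider a family of cost $K$ with full rank. Suppose that $n_i$ of its packets cost more than $s_i$. Removing these lowers the rank by at most $2n_i$. So the packets with cost in $(s_{i-1},s_i]$ have rank at least $k_i-2n_i$ in $M_i$. Completing them with one-unit packets shows that

$$\sum_iK_i\le K+2\sum_i s_in_i .$$

Every power of two is a threshold $s_i$ for exactly one shift. The powers of two below a number $x$ sum to less than $2x$. Averaging over the shifts, we find one for which $\sum_iK_i\le(1+4/L)K$. The algorithm tries all shifts.

Now fix one of the at most $|E|$ non-empty windows. Give a packet $P$ with owner $e$ the profit $s_i|P|-w_e\ge0$. We seek disjoint packets of maximum profit whose union is independent in $M_i$. This is a weighted matroid parity problem: give each packet its own parallel copies of its units, and pad each one-unit packet with a new coloop.

An optimal spanning family can be shrunk to a partition of a base, so the maximum profit is at least $s_ik_i-K_i$. It is also at most $s_ik_i$. Conversely, a solution of profit $\pi$ extends by one-unit packets to a spanning family of cost at most $s_ik_i-\pi$. Property 3 therefore gives a spanning family of cost at most

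$$K_i+\nu s_ik_i\le(1+2^{L+1}\nu)K_i,$$

where we used $K_i\ge s_{i-1}k_i/2$. With $\nu=2^{-L-1}\zeta/3$, the total cost is at most $(1+\zeta/3)^2K\le(1+\zeta)K$. □

We can now state the main result.

**Theorem 1.** *Problems 1 and 2 admit deterministic polynomial time $(H_d-10^{-3})$-approximation algorithms.*

The proof uses three lemmata. They concern stable states, the cost of the output and the running time. Put

$$\varphi_1=\alpha,\qquad\varphi_2=\beta,\qquad\varphi_\infty=1,\qquad \bar w_e=(1+2\varepsilon)w_e .$$

As in Property 2, $I_\tau$ denotes the set of units in $I$ with refund at most $\tau$.

**Lemma 4.** *Let $(F,I)$ be stable at $\lambda$. For all $e\in E$ and $j\in\{1,2,\infty\}$,*

$$\int_0^\lambda\min\{j,\rho(\hat e\mid\hat F\cup I_\tau)\}\,d\tau\le\varphi_j\bar w_e .\tag{3}$$

*Moreover, $\gamma(I)\le\bar w(S)+\eta$ for every spanning set $S$. If $\lambda\ge w_{\max}$, then $\mathrm{def}(\hat F\cup I)=0$.*

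*Proof.* For $e\in F$ the integral in (3) is zero. Let $e\notin F$, and consider the move $(e,j)$ with its sets $Z$ and $Y$. By Property 2,

$$\Gamma(Z):=\int_0^\lambda\mathrm{def}(\hat F\cup Z\cup I_\tau)\,d\tau=\gamma(Y)+\lambda\,\mathrm{def}(\hat F\cup Z\cup Y).$$

Dropping $I\setminus Y$ lowers $V$ by at least $\gamma(I)-\gamma(Y)$. Adding $Z$ and performing step 4 raises $V$ by at most $\varphi_jw_e$. Indeed, the increase is exactly $\varphi_jw_e$ if $Y$ has no unit of $e$, and at most $(1-\alpha)w_e$ otherwise. The new deficit is at most $\mathrm{def}(\hat F\cup Z\cup Y)$. Stability thus implies

$$\gamma(I)+\lambda\,\mathrm{def}(\hat F\cup I)-\Gamma(Z)\le\varphi_jw_e+\eta\le\varphi_j\bar w_e .$$

Property 2 also gives $\Gamma(\emptyset)\le\gamma(I)+\lambda\,\mathrm{def}(\hat F\cup I)$. Hence $\Gamma(\emptyset)-\Gamma(Z)\le\varphi_j\bar w_e$. By Property 1, this is (3).

The same computation for the empty move gives $\gamma(I)\le\Gamma(\emptyset)+\eta$. By (1) and the case $j=\infty$ of (3), we have $\Gamma(\emptyset)\le\bar w(S)$.

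Finally, suppose that $\mathrm{def}(\hat F\cup I)>0$. Then some $e$ has $\rho(\hat e\mid\hat F\cup I)\ge1$. Inequality (3) with $j=1$ gives $\lambda\le\alpha\bar w_e<w_{\max}$. □

Step 2 always terminates, since the potential is non-negative and every move performed lowers it by more than $\eta$. By Lemma 4, the set $S_1$ is spanning. By Lemma 3, so is $S_2$.

**Lemma 5.** *Let $S^*$ be an optimal solution of the preprocessed instance. Then*

$$\min\{w(S_1),w(S_2)\}\le(1+6\varepsilon)(H_d-0.00108)\,w(S^*).$$

*Proof.* Let $\lambda_0<\lambda_1<\dots$ be the penalties used, and let $(F^t,I^t)$ be the stable state reached at $\lambda_t$. The symbols $F$, $I$, $V$, $\sigma_1$ and $\sigma_2$ without an index $t$ refer to the final state.

For $e\in S^*$ and $1\le j\le d$, let $p_{e,j}$ be the largest $\lambda_t$ for which $\rho(\hat e\mid\hat F^t\cup I^t)\ge j$. If there is none, let $p_{e,j}=0$.

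The potential starts at $\eta$, and moves only lower it. Passing from $\lambda_t$ to $\lambda_{t+1}$ raises it by $(\lambda_{t+1}-\lambda_t)\,\mathrm{def}(\hat F^t\cup I^t)$. By (1), this deficit is at most the number of pairs $(e,j)$ with $e\in S^*$ and $\rho(\hat e\mid\hat F^t\cup I^t)\ge j$. For a fixed pair, the corresponding differences $\lambda_{t+1}-\lambda_t$ sum to at most $(1+\varepsilon)p_{e,j}$. Hence

$$V\le\eta+(1+\varepsilon)\sum_{e\in S^*}\sum_{j=1}^dp_{e,j}.\tag{4}$$

Next, define

$$h_e(s)=f(e\mid F\cup E_{\le s}),\qquad \xi_e=\int_0^{w_e}(h_e(s)-2)^+\,ds .$$

We have $h_e(s)=0$ for $s\ge w_e$, and $S^*$ is spanning for $g$. Lemma 3 therefore gives

$$w(S_2)\le w(F)+(1+\zeta)\sum_{e\in S^*}(w_e+\xi_e).\tag{5}$$

The analysis uses two further constants,

$$q=0.00632,\qquad\mu=0.046 .$$

The key step is to show that $p_{e,2}$ and $\xi_e$ cannot both be large.

**Claim 1.** For every $e\in S^*$ we have $\xi_e\le25\bar w_e$ and

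$$\sum_{j=1}^dp_{e,j}+q\,\xi_e\le(H_d-0.05342)\,\bar w_e .$$

We first derive the lemma from the claim. The constants satisfy

$$(1+\mu)\alpha=0.9937\ge1-q,\qquad \beta+2\delta\mu=0.99368=1-q .$$

Together with (2) and Lemma 4, this yields

$$w(F)+(1-q)(\sigma_1+\sigma_2)\le V+\mu\,\gamma(I)\le V+\mu\,\bar w(S^*)+\eta .\tag{6}$$

Now $w(S_1)=w(F)+\sigma_1+\sigma_2$. Combining (5) and (6), and then applying (4) and Claim 1, we obtain

$$\begin{aligned}
(1-q)\,w(S_1)+q\,w(S_2)&\le V+\mu\,\bar w(S^*)+\eta+q(1+\zeta)\sum_{e\in S^*}(w_e+\xi_e)\\
&\le 2\eta+(1+\varepsilon)\sum_{e\in S^*}\Big(\sum_{j=1}^dp_{e,j}+q\,\xi_e+(\mu+q+26q\zeta)\,\bar w_e\Big)\\
&\le 2\eta+(1+\varepsilon)(H_d-0.00108)\,\bar w(S^*).
\end{aligned}$$

The last step uses $\mu+q=0.05232$ and $26q\zeta<0.00002$. The left-hand side is at least $\min\{w(S_1),w(S_2)\}$. The lemma follows from $\eta\le\varepsilon w(S^*)$, $H_d-0.00108\ge1$ and $(1+\varepsilon)(1+2\varepsilon)+2\varepsilon\le1+6\varepsilon$.

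*Proof of Claim 1.* Suppose that $p_{e,j}=\lambda_t>0$. By submodularity, $\rho(\hat e\mid\hat F^t\cup I^t_\tau)\ge j$ for every $\tau$. The three cases of (3) give

$$p_{e,1}\le\alpha\bar w_e,\qquad p_{e,2}\le\frac{\beta}{2}\,\bar w_e,\qquad p_{e,j}\le\frac{\bar w_e}{j}\quad(j\ge3).\tag{7}$$

These bounds also hold when $p_{e,j}=0$.

The refund of a unit is always at least $\delta$ times the weight of its owner. Hence $I^t_\tau\subseteq\hat E_{\le\tau/\delta}$. Outright purchases are final, so $F^t\subseteq F$. By submodularity, for all $t$ and $\tau$,

$$\rho(\hat e\mid\hat F^t\cup I^t_\tau)\ge h_e(\tau/\delta).\tag{8}$$

Apply (3) with $j=\infty$ at the final penalty, which is at least $\delta w_e$. With (8) we get $\delta\int_0^{w_e}h_e(s)\,ds\le\bar w_e$. Thus $\xi_e\le\bar w_e/\delta=25\bar w_e$.

We now show that

$$p_{e,2}+q\,\xi_e\le0.49658\,\bar w_e.\tag{9}$$

Note that $q/\delta=0.158$. If $p_{e,2}<\delta w_e$, the left-hand side of (9) is at most $(0.04+0.158)\bar w_e$, and we are done.

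Otherwise, apply (3) with $j=\infty$ at the penalty $p_{e,2}$. The integrand is at least $2$, and by (8) it is at least $h_e(\tau/\delta)$. Since $p_{e,2}\ge\delta w_e$,

$$\bar w_e\ge\int_0^{p_{e,2}}\Big(2+\big(h_e(\tau/\delta)-2\big)^+\Big)\,d\tau=2p_{e,2}+\delta\,\xi_e .$$

Using $2q<\delta$ and (7), we conclude that

$$p_{e,2}+q\,\xi_e\le\frac q\delta\,\bar w_e+\Big(1-\frac{2q}\delta\Big)p_{e,2}\le\Big(\frac\beta2+\frac q\delta(1-\beta)\Big)\bar w_e=0.49658\,\bar w_e .$$

This proves (9). Adding the bounds in (7) for $j\ne2$ gives the factor

$$0.95+0.49658+\Big(H_d-\frac32\Big)=H_d-0.05342 .\qquad\square$$

**Lemma 6.** *Algorithm 1 runs in polynomial time.*

*Proof.* The number of penalties is $O\big(\varepsilon^{-1}\log(\mathrm{rk}\cdot m/\varepsilon)\big)$, and each has polynomial encoding length.

By the derivation of (4) and by (7), the total increase of the potential is at most $2H_d\,m\,w_{\max}$. Every move performed lowers the potential by more than $\eta$. So the number of moves is at most

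$$1+\frac{2H_d\,m\,w_{\max}}{\eta}=O(H_d\,m^3/\varepsilon^2).$$

A state has at most $3m+1$ moves. Since $|I|\le2m$, each can be evaluated with $O(m)$ computations of $\rho$.

At the end, $\hat F\cup I$ has full rank, so $g(E)\le|I|\le2m$. The completion oracle therefore runs in polynomial time as well. □

The preprocessing and Lemma 1 each lose a factor of at most $1+\varepsilon$. By Lemma 5 and $\varepsilon H_d\le10^{-6}$, the ratio for either problem is at most

$$(1+\varepsilon)^2(1+6\varepsilon)(H_d-0.00108)\le H_d-0.00108+9\cdot10^{-6}<H_d-10^{-3}.$$

This concludes the proof of Theorem 1.

**Remark 1.** In a matroid congestion game every player puts at most one unit of load on a resource. For $n\ge2$ players, Theorem 1 therefore gives the ratio $H_n-10^{-3}$. Set cover on $n$ points is a special case: the points are players, the sets are resources with fixed costs, and each player chooses one set containing it. For any fixed $c<1$, achieving the ratio $c\ln n$ is thus NP-hard [5].

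**Remark 2.** Let $f(U)$ be the number of points covered by a family $U$ of sets of size at most $d$. Theorem 1 then gives the ratio $H_d-10^{-3}$ for weighted set cover. This case does not need Property 3. The unit matroid is transversal, so a family of packets has full rank exactly when the remaining points can be assigned to packets, each unit taking at most one point of its owner. The value $K$ in Lemma 3 is therefore the optimum of a minimum weight edge cover problem, which can be solved exactly by weighted matching.

**Remark 3.** Trevisan [20] showed that set cover with sets of size at most $d$ is NP-hard to approximate within $\ln d-O(\ln\ln d)$. By Theorem 1, the best polynomial time ratio for Problems 1 and 2 lies below $H_d$ by at least a constant. Whether the difference is unbounded as $d$ grows remains open.
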